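# Optimal Label Teaching: Pay a Log-Determinant, Not a Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher often cannot choose the examples a learner sees, but can choose their labels. How fast such a teacher can drive stochastic gradient descent to a target has remained open. Known strategies are greedy or trained numerically, and their guarantees degrade with the conditioning of the data. We settle the question for linear learners and real-valued labels. Our starting point is the idea behind one-shot machine teaching: a gradient is a scalar times the example, so labels map onto the whole span of the current batch. We obtain the optimal teacher and its exact convergence rate for every input distribution and every target. For single examples in general position in $\mathbb R^n$, the rate is $1-1/n$, whatever the conditioning. For Gaussian inputs with covariance $\Sigma$, the iterative teaching dimension equals $\log\det(I+\tau\Sigma)$ up to an additive $6\log(1+\tau\|\Sigma\|)+1$, where $\tau$ is determined by the target and the accuracy. We also treat bounded labels and give an upper bound for neural learners.

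## 1 Introduction

Machine teaching asks how quickly a learner can be brought to a known target by someone who controls its data [2]. For a gradient-based learner the cost is the number of rounds, called the iterative teaching dimension [3]. In many applications only the labels can be controlled. Knowledge distillation [7] and label poisoning are two examples.

Liu et al. [4] formalized this setting as *teaching by label synthesis*. Inputs arrive at random, and a teacher who knows the learner and the target labels them as they arrive. The teacher resembles a driving instructor, who cannot choose the traffic but can choose what to say about it.

However, the optimal teacher has not been identified. The optimality of iterative teachers was raised in [3, Section 6]. For label synthesis, [4, Section 3] states the optimal teaching objective, calls it intractable, and turns to greedy and learned policies. The rate proved there depends on the curvature of the loss. It was not known whether this dependence is necessary, or how much a greedy teacher loses.

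To answer these questions, we use the key idea of one-shot machine teaching [1]. That work expands a gradient as a scalar times the example and concludes that the map from teaching sets to parameters is surjective. When only labels can be chosen, the same expansion gives a surjection onto a random affine subspace. The loss and the learning rate drop out, leaving a geometric problem that we can solve.

Our contributions are as follows.

- We give the optimal label teaching strategy (OLTS) and a formula for its exact exponential rate, for every input distribution, batch size and target (Theorem 5). The rate depends only on the linear dependencies among the inputs and the initial error.
- For Gaussian inputs, we determine the iterative teaching dimension at every accuracy, with dimension-free bounds (Theorem 9). The same theorem gives the extra cost of bounding the labels.
- We show that greedy teaching can need a number of rounds linear in the condition number where a logarithmic number suffices (Section 5). Condition-free rates are also attainable with true labels and rescaled inputs, and asymptotically for neural learners (Proposition 10 and Theorem 11).

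## 2 Related Works

### 2.1 Machine teaching

Iterative machine teaching [3] selects or synthesizes examples greedily. Lessard et al. [5] derive necessary conditions for an optimal sequence of designed examples and show that greedy teaching can be far from optimal. Qiu et al. [6] generate inputs with greedy and learned policies. Zhang et al. [1] show that one designed example suffices for a linear learner, and they also study teachers who combine or rescale examples from a pool. All these teachers choose the inputs.

The closest work is [4], whose protocol we adopt. Its Theorem 1 gives exponential convergence at a rate governed by strong convexity and Lipschitz constants. We replace this upper bound by the exact optimal rate.

### 2.2 Random control and radial isotropy

After our reduction, Proposition 3 is the standard dynamic program for linear-quadratic control with random coefficients [8]. Our contribution is to determine what its solution achieves. Isotropic random directions have been studied in control [9] and in randomized direct search [10]. For randomized projection methods in a fixed metric, Gower and Richtárik [11] show that the contraction factor is at least one minus the expected rank divided by the dimension.

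Lemma 4 is a one-sided variant of the radial isotropy theorems of Tyler, Barthe and Forster [12–14] and of their extension to subspaces [15]. It uses the variational method of that literature, and we prove it in full. The ratios in Theorem 5 generalize the strength of a network [16]. The quantity $\log\det(I+\tau\Sigma)$ is, up to a factor of two, the information gain used in Gaussian process optimization [17].

## 3 Preliminaries

### 3.1 Notations

Inputs and parameters lie in $\mathbb R^n$. The target is $\theta^*$, the parameter after $t$ rounds is $\theta^t$, and the error is $e_t=\theta^t-\theta^*$, with $e_0\ne0$. We write $\|e\|_P^2=e^\top Pe$ for $P\succeq0$. The orthogonal projector onto a subspace $S$ is $\Pi_S$, and $A^+$ is the pseudoinverse of $A$. The letters $V$ and $W$ denote linear subspaces. Logarithms are natural.

### 3.2 Teaching by label synthesis

In each round a batch $X=(x_1,\dots,x_k)\in\mathbb R^{n\times k}$ is drawn from a fixed distribution, independently of the past. Let $S$ be its span. The teacher chooses labels $y_1,\dots,y_k\in\mathbb R$, and the learner updates

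$$\theta^{t+1}=\theta^t-\frac{\eta}{k}\sum_{i=1}^k\partial_f\ell(\langle\theta^t,x_i\rangle,y_i)\,x_i,\qquad \eta>0.$$

We assume $\partial_f\ell(f,y)=\hat y(f)-y$, where $\hat y(f)$ is the learner's prediction. This covers the square loss and the cross-entropy loss with real-valued labels.

The teacher knows $\theta^*$, the learner and the input distribution. It sees the past and the current batch, but no future batch. It may be randomized and may use any rule. The optimal error and the iterative teaching dimension are

$$\mathcal E_T=\inf_{\text{teachers}}\mathbb E\|e_T\|^2,\qquad \mathrm{ITD}(\varepsilon)=\min\{T:\mathcal E_T\le\varepsilon\}.$$

### 3.3 Greedy paradigm

The greedy teacher of [4] minimizes $\|e_{t+1}\|$ in each round. It never accepts a larger error now in exchange for a smaller error later.

## 4 Optimal Label Teaching

We first reduce teaching to a geometric problem and derive the optimal strategy. We then compute its rate and its iterative teaching dimension. Finally, we consider neural learners.

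### 4.1 Far-sighted paradigm

The following is the surjectivity argument of [1], applied to the labels alone.

**Proposition 1.** *For fixed $\theta^t$ and $X$, the map from labels to $\theta^{t+1}$ has image $\theta^t+S$. The point $\theta^t+Xc$ is reached with the labels*

$$y_i=\hat y(\langle\theta^t,x_i\rangle)+kc_i/\eta.\tag{1}$$

*Proof.* Each gradient is a multiple of its input, so the image lies in $\theta^t+S$. Substituting (1) into the update gives $\theta^t+Xc$. ∎

Besides the unconstrained teacher, we consider two weaker teachers for $k=1$.

**Definition 2.** An *$R$-bounded teacher* keeps $|c|\le R$, so each label is within $R/\eta$ of the prediction. This is the magnitude constraint of [4]. A *scalable teacher*, adapted from [1], teaches a square-loss learner using true labels. It may only replace $x$ by $\alpha x$, with label $\langle\theta^*,\alpha x\rangle$.

Define

$$\Phi(P)=P-\mathbb E\big[PX(X^\top PX)^+X^\top P\big],\qquad P_0=I,\qquad P_{j+1}=\Phi(P_j).$$

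> **Algorithm 1: Optimal label teaching strategy (OLTS)**
>
> 1. Compute $P_0,\dots,P_{T-1}$.
> 2. In round $t=0,\dots,T-1$, observe $X$ and put $P=P_{T-t-1}$.
> 3. Set $c=-(X^\top PX)^+X^\top Pe_t$ and return the labels (1).

**Proposition 3.** *OLTS is optimal among all teachers, and $\mathcal E_T=e_0^\top P_Te_0$.*

*Proof.* By least squares, for $P\succeq0$,

$$\mathbb E\min_c\|e+Xc\|_P^2=\|e\|_{\Phi(P)}^2,\tag{2}$$

and step 3 attains the minimum. In particular $\Phi(P)\succeq0$. By Proposition 1, every teacher satisfies

$$\mathbb E\big[\|e_{t+1}\|^2_{P_{T-t-1}}\mid\text{past}\big]\ge\|e_t\|^2_{P_{T-t}},$$

with equality for OLTS. Iterate over $t$. ∎

For single examples from a pool of size $N$, step 1 costs $O(TNn^2)$ arithmetic operations. OLTS uses the greedy metric $P_0$ in its last round. In earlier rounds it discounts the errors that later examples are likely to repair.

### 4.2 The optimal rate

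For a subspace $V$ and a matrix $P\succ0$, put

$$\varphi(V)=\mathbb E\dim(S\cap V),\qquad M(P)=\mathbb E\,\Pi_{P^{1/2}S}.$$

For a single nonzero input, $\varphi(V)=\Pr(x\in V)$. From the definition of $\Phi$,

$$\Phi(P)=P^{1/2}(I-M(P))P^{1/2}.\tag{3}$$

**Lemma 4.** *Let $S$ be any random subspace of $\mathbb R^n$, and let $\sigma\in\mathbb R$.*

(a) *If $\varphi(\mathbb R^n)-\varphi(V)>\sigma(n-\dim V)$ for all $V\ne\mathbb R^n$, then $M(P)\succeq\sigma I$ for some $P\succ0$.*

(b) *If $\varphi(V)<\sigma\dim V$ for all $V\ne\{0\}$, then $M(P)\preceq\sigma I$ for some $P\succ0$.*

*Proof.* (a) Let the columns of $U$ be an orthonormal basis of $S$. On the closed set $\{P\succeq I\}$, consider

$$F(P)=\mathbb E\log\det(U^\top PU)-\sigma\log\det P.$$

The integrand is nonnegative. It and its derivatives are locally bounded uniformly in $U$, so $F$ is continuously differentiable.

We claim that $F(P)\to\infty$ as $\|P\|\to\infty$. Otherwise there is a sequence $P^{(j)}$ with $t_j=\log\|P^{(j)}\|\to\infty$ on which $F$ is bounded above. Write

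$$P^{(j)}=O_j\operatorname{diag}\big(\exp(t_ja_{j,i})\big)O_j^\top,\qquad 1=a_{j,1}\ge\dots\ge a_{j,n}\ge0,$$

with $O_j$ orthogonal. Pass to a subsequence on which $O_j\to O$ and $a_{j,i}\to a_i$, and put $a_{n+1}=0$. Let $V_i$ be spanned by the last $n-i$ columns of $O$.

The first $i$ rows of $O^\top U$ have rank $\rho_i=\dim S-\dim(S\cap V_i)$. Scan the rows from the top and keep those that raise the rank. This gives a row set $J$ with a nonzero maximal minor and $|J\cap\{1,\dots,i\}|=\rho_i$. By the Cauchy–Binet formula,

$$\det(U^\top P^{(j)}U)\ge\exp\Big(t_j\sum_{i\in J}a_{j,i}\Big)\det\big((O_j^\top U)_J\big)^2.$$

The last factor has a positive limit, and $\sum_{i\in J}a_i=\sum_i(a_i-a_{i+1})\rho_i$. Also, $t_j^{-1}\log\det P^{(j)}\to\sum_i(a_i-a_{i+1})\,i$. Fatou's lemma now gives

$$\liminf_j\frac{F(P^{(j)})}{t_j}\ge\sum_{i=1}^n(a_i-a_{i+1})\big[\varphi(\mathbb R^n)-\varphi(V_i)-\sigma i\big].$$

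The right side is a convex combination of positive numbers. This contradiction proves the claim.

Hence $F$ has a minimizer $P$. For every $v$, the direction $P^{1/2}vv^\top P^{1/2}$ is feasible. The derivative in that direction is $v^\top M(P)v-\sigma\|v\|^2$, so this quantity is nonnegative.

(b) We have $\dim S^\perp-\dim(S^\perp\cap V^\perp)=\dim V-\dim(S\cap V)$. Thus $S^\perp$ satisfies the hypothesis of (a) with $1-\sigma$. We obtain $Q\succ0$ with $\mathbb E\,\Pi_{Q^{1/2}S^\perp}\succeq(1-\sigma)I$. The subspaces $Q^{1/2}S^\perp$ and $Q^{-1/2}S$ are orthogonal complements, so $P=Q^{-1}$ works. ∎

**Theorem 5 (Exact rate).** *For every batch distribution and every $e_0\ne0$,*

$$\lim_{T\to\infty}\mathcal E_T^{1/T}=1-s(e_0),\qquad s(e_0)=\sup_{W\ni e_0}\ \inf_{V\subsetneq W}\ \frac{\varphi(W)-\varphi(V)}{\dim W-\dim V}.$$

*Proof.* Every ratio lies in $[0,1]$, and hence so does $s(e_0)$.

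*Upper bound.* Fix $\sigma<s(e_0)$, and choose $W\ni e_0$ whose inner infimum exceeds $\sigma$. Lemma 4(a), applied to $S\cap W$ inside $W$, gives a positive definite $P$ on $W$. Let the teacher move only along $S\cap W$ and minimize $\|e_{t+1}\|_P$. By (2) and (3),

$$\mathbb E\|e_T\|_P^2\le(1-\sigma)^T\|e_0\|_P^2.$$

Thus $\limsup\mathcal E_T^{1/T}\le1-\sigma$.

*Lower bound.* We may assume $s(e_0)<1$. Fix $s(e_0)<\sigma'<\sigma<1$. The function $V\mapsto\dim(S\cap V)$ is bounded and upper semicontinuous on each Grassmannian, and therefore so is $\varphi$. Hence some $V$ maximizes $\varphi(V)-\sigma'\dim V$.

For each $V'\subsetneq V$, maximality gives $\varphi(V)-\varphi(V')\ge\sigma'(\dim V-\dim V')$. If $e_0$ belonged to $V$, we would have $s(e_0)\ge\sigma'$. So $e_0\notin V$.

Let $\bar S$ and $\bar e_t$ be the projections of $S$ and $e_t$ onto $V^\perp$. For each nonzero $W\subseteq V^\perp$, maximality also gives

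$$\mathbb E\dim(\bar S\cap W)=\varphi(V\oplus W)-\varphi(V)\le\sigma'\dim W<\sigma\dim W.$$

Apply Lemma 4(b) to $\bar S$ inside $V^\perp$. Under every teacher $\bar e_{t+1}\in\bar e_t+\bar S$, so (2) and (3) yield

$$\mathbb E\|\bar e_T\|_P^2\ge(1-\sigma)^T\|\bar e_0\|_P^2.$$

Since $\bar e_0\ne0$, we get $\liminf\mathcal E_T^{1/T}\ge1-\sigma$. Let $\sigma\to s(e_0)$ in both bounds. ∎

The formula is unchanged when an invertible linear map is applied to the inputs and to $e_0$. Conditioning therefore has no effect on the optimal rate.

**Corollary 6.** *For every $e_0\ne0$, the following hold.*

(a) *If $k=1$ and $x$ is uniform on a pool of $N\ge n$ vectors, any $n$ of which are independent, the optimal rate is $1-1/n$.*

(b) *If the batch consists of $k\le n$ independent inputs with a density, the optimal rate is $1-k/n$.*

*Proof.* In (a), $\varphi(V)\le\dim V/N$ for proper $V$. In (b), $\varphi(V)=\max(0,k+\dim V-n)$. In both cases $\varphi(V)\le(k/n)\dim V$, with equality for $V=\mathbb R^n$. Taking $W=\mathbb R^n$ gives $s(e_0)\ge k/n$. Taking $V=\{0\}$ gives the reverse inequality. ∎

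At $k=n$ the batch spans the space, and we recover one-shot teaching by the combinable teacher of [1].

On a finite pool one may also ask for exact arrival at a random time. Write $H_m=\sum_{j\le m}1/j$.

**Proposition 7.** *In the setting of Corollary 6(a), some teacher reaches $\theta^*$ exactly in at most $NH_n$ expected rounds. For almost every $e_0$, every teacher needs at least $NH_{\lfloor n/2\rfloor}$ expected rounds.*

*Proof.* Expand $e_0$ in a basis taken from the pool, and cancel each coordinate when its vector appears. Collecting these $n$ vectors takes $NH_n$ expected rounds.

For the lower bound, let $K(e)$ be the least number of pool vectors whose span contains $e$. Almost every $e_0$ has $K(e_0)=n$, and one round changes $K$ by at most one. If $K(e)=j\le n/2$, the representation of $e$ with $j$ terms is unique. Then $K$ can decrease only if one of those $j$ vectors is drawn, which has probability $j/N$. Each level $1\le j\le n/2$ therefore costs at least $N/j$ expected rounds. ∎

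### 4.3 The iterative teaching dimension

Theorem 5 is asymptotic. We now count the rounds at every accuracy when $k=1$ and $x\sim\mathcal N(0,\Sigma)$. Let $\Sigma\succ0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $u\ge0$, put

$$Q_u=(I+u\Sigma)^{-1},\qquad G(u)=\log\det(I+u\Sigma),\qquad g(u)=\log(1+u\lambda_1).$$

We first bound the progress made in one round.

**Lemma 8.** *Let $z\sim\mathcal N(0,C)$, where $C\succ0$ has eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. Fix $v\ne0$ and $R\in(0,\infty]$. Put $\omega=(v^\top Cv)^{1/2}$ and $D_R=\min_{|c|\le R}\|v+cz\|^2$.*

(a) $\displaystyle \mathbb E D_R\le\|v\|^2-\frac{\omega^2}{\operatorname{tr}C+2\gamma_1+2\omega/R}.$

(b) *If $n\ge4$ and $\Gamma=\sum_{i\ge4}\gamma_i$, then* $\displaystyle \mathbb E\frac1{D_\infty}\le\frac1{\|v\|^2}\Big(1+\frac{\omega^2}{\Gamma\|v\|^2}\Big).$

*Proof.* Put $a=\langle z,v\rangle$ and $q=\|z\|^2$.

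(a) Take $c=-\operatorname{sgn}(a)\min(|a|/q,R)$. The squared norm decreases by

$$2|c||a|-c^2q\ge|c||a|\ge\frac{a^2}{q+|a|/R}.$$

By Cauchy–Schwarz, the expectation of the last term is at least $\omega^4/\mathbb E[a^2(q+|a|/R)]$. The claim follows from the Gaussian moment bounds

$$\mathbb E[a^2q]=\omega^2\operatorname{tr}C+2v^\top C^2v\le\omega^2(\operatorname{tr}C+2\gamma_1),\qquad \mathbb E|a|^3\le2\omega^3.$$

(b) By homogeneity, take $\|v\|=1$. Then $1/D_\infty=1+a^2/\|z_\perp\|^2$, where $z_\perp=z-av$.

Write $z=aCv/\omega^2+w$. The centered Gaussian $w$ is independent of $a$ and has covariance $C-Cvv^\top C/\omega^2$. By interlacing, the eigenvalues $\gamma_i'$ of this covariance satisfy $\gamma_i'\ge\gamma_{i+1}$.

Given $a$, the vector $z_\perp$ is a translate of $w$. The Laplace transform of a noncentral chi-square variable is at most that of the central one. So for $p\ge0$,

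$$\mathbb E\big[\exp(-p\|z_\perp\|^2)\mid a\big]\le\prod_{i\ge2}(1+2p\gamma_i)^{-1/2}\le(1+2p\gamma_4)^{-1-\Gamma/(2\gamma_4)}.$$

The second inequality uses $\gamma_2,\gamma_3\ge\gamma_4$, and $1+2p\gamma_i\ge(1+2p\gamma_4)^{\gamma_i/\gamma_4}$ for $i\ge4$. Integrating over $p$ gives $\mathbb E[\|z_\perp\|^{-2}\mid a]\le1/\Gamma$. Multiply by $a^2$ and take expectations. ∎

**Theorem 9 (Log-determinant law).** *Let $0<\varepsilon<\|e_0\|^2$, and let $\tau>0$ be the unique solution of $e_0^\top Q_\tau e_0=\varepsilon$.*

(a) *For the unconstrained teacher,*

$$G(\tau)-6g(\tau)\ \le\ \mathrm{ITD}(\varepsilon)\ \le\ \lceil G(\tau)+3g(\tau)\rceil.$$

*Moreover, if $T<G(\tau)-6g(\tau)$, then every teacher has $\Pr(\|e_T\|^2\le\delta\varepsilon)\le\delta$ for all $\delta>0$.*

(b) *Some $R$-bounded teacher achieves $\|e_T\|^2\le2\varepsilon$ with probability at least $1/2$, where*

$$T=\big\lceil G(\tau)+3g(\tau)+9\sqrt{\varepsilon\tau}/R\big\rceil.\tag{4}$$

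*Every $R$-bounded teacher that achieves $\|e_T\|^2\le\varepsilon/4$ with probability at least $1/2$ has*

$$T\ge\max\big\{G(\tau)-6g(\tau),\ \sqrt{\varepsilon\tau}/(4R)\big\}.$$

*Proof.* At a given $u$, write $C=Q_u\Sigma$. Its eigenvalues are $\gamma_i=\lambda_i/(1+u\lambda_i)$. The ratio $r=\operatorname{tr}C/\gamma_1$ is at least one and is nondecreasing in $u$. For $\Delta>0$, put $\xi=\Delta\gamma_1$. Then

$$Q_{u+\Delta}=Q_u(I+\Delta C)^{-1},$$

$$G(u+\Delta)-G(u)=\sum_i\log(1+\Delta\gamma_i),\qquad g(u+\Delta)-g(u)=\log(1+\xi).$$

Each of the first two steps below chooses a sequence $u_0<u_1<\cdots$ and tracks

$$Y_t=e_t^\top Q_{u_{T-t}}e_t.$$

In round $t$ we take $u=u_{T-t-1}$ and $\Delta=u_{T-t}-u$. We apply Lemma 8 with $v=Q_u^{1/2}e_t$ and $z=Q_u^{1/2}x\sim\mathcal N(0,C)$. In this notation,

$$Y_t=v^\top(I+\Delta C)^{-1}v,\qquad Y_{t+1}=\|v+cz\|^2.\tag{5}$$

*Step 1: both upper bounds.* Let $T$ be given by (4), with $R=\infty$ for part (a). Start from $u_0=0$ and use the increments

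$$\Delta=\big(\operatorname{tr}C+2\gamma_1+4\sqrt{\varepsilon\gamma_1}/R\big)^{-1}.$$

Then $\xi\le1/(r+2)\le1/3$. We first show that $u_T\ge\tau$. Consider the increasing function

$$\Psi(u)=G(u)+3g(u)+\frac{9\sqrt\varepsilon}{R}\Big(\sqrt{u+1/\lambda_1}-\sqrt{1/\lambda_1}\Big).$$

By concavity of the logarithm, one increment raises $G+3g$ by at least

$$(r+3)\log(1+\xi)\ge\frac{(r+3)\xi}{1+\xi}\ge(r+2)\xi=\Delta(\operatorname{tr}C+2\gamma_1).$$

Since $u+1/\lambda_1=1/\gamma_1$, it raises the square root by $\Delta\sqrt{\gamma_1}/(1+\sqrt{1+\xi})\ge\frac49\Delta\sqrt{\gamma_1}$. Hence $\Psi$ rises by at least one. Thus $\Psi(u_T)\ge T\ge\Psi(\tau)$, which gives $u_T\ge\tau$ and $Y_0\le\varepsilon$.

Let the teacher choose $|c|\le R$ to minimize $Y_{t+1}$. If $Y_t\le2\varepsilon$, then (5) gives

$$\omega^2\le\gamma_1\|v\|^2\le\gamma_1(1+\xi)Y_t\le4\varepsilon\gamma_1.$$

Lemma 8(a) and $(I+\Delta C)^{-1}\succeq I-\Delta C$ now yield

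$$\mathbb E[Y_{t+1}\mid\text{past}]\le\|v\|^2-\Delta\omega^2\le Y_t.$$

For $R=\infty$ this holds without any condition on $Y_t$, so $\mathbb E\|e_T\|^2=\mathbb EY_T\le\varepsilon$. For finite $R$, stop $Y$ when it first exceeds $2\varepsilon$. The stopped process is a nonnegative supermartingale, so this happens with probability at most $1/2$.

*Step 2: the lower bound in (a).* Put $L=G-6g$, and suppose $0\le T<L(\tau)$. We have $L(0)=0$ and $L'=\gamma_1(r-6)$. Since $L(\tau)>0$ and $r$ is nondecreasing, $r(\tau)>6$ and $L$ increases on $[\tau,\infty)$.

Let $u_0$ be the least $u\ge0$ with $r(u)\ge5$. Then $L(u_0)\le0$ and $n\ge5$. Use the increments

$$\Delta=(\operatorname{tr}C-4\gamma_1)^{-1},$$

so that $\xi=1/(r-4)\le1$. One increment changes $L$ by

$$\sum_{i\ge2}\log(1+\Delta\gamma_i)-5\log(1+\xi)\le(r-1)\xi-5\xi\log2=1+(3-5\log2)\xi\le1.$$

Hence $L(u_T)\le T<L(\tau)$. This gives $u_T<\tau$ and $Y_0>\varepsilon$.

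Put $h=\Delta/(1+\xi)=(\operatorname{tr}C-3\gamma_1)^{-1}$. Then $h\ge1/\Gamma$, and (5) gives $Y_t\le\|v\|^2-h\omega^2$. Every teacher has $Y_{t+1}\ge D_\infty$. Whenever $Y_t>0$, Lemma 8(b) therefore gives

$$\mathbb E\Big[\frac1{Y_{t+1}}\,\Big|\,\text{past}\Big]\le\frac1{\|v\|^2}\Big(1+\frac{h\omega^2}{\|v\|^2}\Big)\le\frac1{\|v\|^2-h\omega^2}\le\frac1{Y_t}.$$

By induction, every $Y_t$ is almost surely positive. Since $Y_T\le\|e_T\|^2$, we obtain

$$\mathbb E\|e_T\|^{-2}<1/\varepsilon.$$

Jensen's inequality gives $\mathbb E\|e_T\|^2>\varepsilon$, in particular for OLTS. Markov's inequality gives the probability bound.

*Step 3: the lower bound in (b).* The first term of the maximum follows from (a) with $\delta=1/4$. For the second, put $b=Q_\tau e_0$. Then

$$\langle b,e_0\rangle=\varepsilon,\qquad \|b\|^2\le\varepsilon,\qquad b^\top\Sigma b\le\varepsilon/\tau.$$

If $\|e_T\|^2\le\varepsilon/4$, then $\langle b,e_0-e_T\rangle\ge\varepsilon/2$. Each round changes $\langle b,e_t\rangle$ by at most $R|\langle b,x\rangle|$, whose mean is at most $R\sqrt{\varepsilon/\tau}$. By Markov's inequality, the success probability is at most $2RT/\sqrt{\varepsilon\tau}$. ∎

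By concavity, $g(\tau)\le G(\tau)\lambda_1/\operatorname{tr}\Sigma$. When the effective rank $\operatorname{tr}\Sigma/\lambda_1$ is large, part (a) therefore identifies even the leading constant. The proof also applies unchanged to an injective trace-class $\Sigma$ on an infinite-dimensional Hilbert space. There $g(\tau)=o(G(\tau))$, so $\mathrm{ITD}(\varepsilon)\sim G(\tau)$ as $\varepsilon\to0$.

A comparable speed is possible with true labels.

**Proposition 10.** *In the setting of Theorem 9, a scalable teacher achieves $\mathbb E\|e_T\|^2\le\varepsilon$ with $T=\lceil4(G(\tau)+3g(\tau))\rceil$.*

*Proof.* Rescaling by $\alpha$ gives $c=-\eta\alpha^2\langle e_t,x\rangle$. So the move of Step 1 is available on the event $A$ that $a=\langle Q_ue_t,x\rangle$ and $\langle e_t,x\rangle$ have the same sign. Otherwise take $\alpha=0$.

These two Gaussians have covariance $e_t^\top Q_u\Sigma e_t\ge0$, so $\mathbb E[a^2\mathbf 1_A]\ge\omega^2/2$. By Cauchy–Schwarz, the expected decrease is at least a quarter of the amount in Lemma 8(a) with $R=\infty$. Repeat Step 1 with $\Delta$ divided by four. Each increment then raises $G+3g$ by at least $1/4$. ∎

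### 4.4 Neural learners

For a nonlinear model $f(\theta,x)$ with $\theta\in\mathbb R^n$ and $k=1$, the same expansion gives

$$\theta^{t+1}=\theta^t+c\,\nabla_\theta f(\theta^t,x),\qquad c=\eta(y-\hat y).$$

Assume that $\nabla_\theta f$ is continuous in $\theta$, is analytic in $x$ on a Euclidean input space, and has norm at least one. A tanh network with a linear output and an output bias satisfies these conditions. Call $\theta$ *regular* if the $n$ functions $x\mapsto\partial f(\theta,x)/\partial\theta_i$ are linearly independent.

**Theorem 11.** *Suppose $x$ has a density, and a path of regular parameters joins $\theta^0$ to $\theta^*$. Fix $R>0$ and $0<\sigma<1/n$. There are an $R$-bounded teacher and a constant $K$ such that, for all $\varepsilon\in(0,1)$, the expected number of rounds until $\|e_t\|^2\le\varepsilon$ is at most $K+\sigma^{-1}\log(1/\varepsilon)$.*

*Proof.* Let $M_\theta(P)$ denote $M(P)$ for the line spanned by $\nabla_\theta f(\theta,x)$. It is continuous in $\theta$ by dominated convergence. A nonzero analytic function vanishes only on a null set, so at a regular $\theta$ every proper subspace has $\varphi(V)=0$. Hence $M_\theta(I)\succ0$ there. Lemma 4(a), with a value between $\sigma$ and $1/n$, gives $P$ with $M_{\theta^*}(P)\succ\sigma I$.

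Choose a $P$-ball $B$ around $\theta^*$ on which $M_\theta(P)\succeq\sigma I$. The coefficient minimizing $\|e_{t+1}\|_P$ has $|c|\le\|e_t\|_P/\|\nabla_\theta f\|_P$, which is at most $R$ if $B$ is small. With this choice the learner never leaves $B$, and $\mathbb E\|e_t\|_P^2$ contracts by $1-\sigma$ per round. After $t$ rounds in $B$, the probability that the squared error exceeds $\varepsilon$ is at most $\min(1,K'\exp(-\sigma t)/\varepsilon)$ for a constant $K'$. Summing over $t$ gives a bound of the stated form.

It remains to reach $B$. By compactness there are $\rho\in(0,R]$ and $\nu>0$ such that $M_\theta(I)\succeq\nu I$ within distance $\rho$ of the path, and $B$ contains the Euclidean $\rho$-ball around $\theta^*$. Place finitely many waypoints on the path, at most $\rho/2$ apart. Teach each one greedily until the learner is within $\rho/2$ of it. During each stage the distance to the waypoint stays at most $\rho$, so $|c|\le R$. Its mean square contracts by $1-\nu$, so each stage has finite expected length. ∎

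The constant $K$ may depend on the conditioning of the network. The coefficient of $\log(1/\varepsilon)$ does not.

## 5 Comparing OLTS with the Greedy Strategy

The comparisons in this section are analytic. Take $k=1$, Gaussian inputs and $n\ge5$, and work in an eigenbasis of $\Sigma$.

By Proposition 1, the greedy update is $e_{t+1}=(I-xx^\top/\|x\|^2)e_t$, so $\mathbb Ee_T=(I-M(I))^Te_0$. By symmetry, $M(I)$ is diagonal. Lemma 8(b) and the inequality $1-D\le1/D-1$ show that its entries satisfy $m_i\le\lambda_i/\sum_{j\ge4}\lambda_j$. Jensen's inequality gives

$$\mathbb E\|e_T\|^2\ge\sum_i(1-m_i)^{2T}e_{0,i}^2.\tag{6}$$

**One weak direction.** Let $\Sigma=\operatorname{diag}(1,\dots,1,1/\kappa)$ with $\kappa\ge1$, and let $e_0$ be the last basis vector. Then $\tau=\kappa(1/\varepsilon-1)$ and $1+\tau\le\kappa/\varepsilon$. Also,

$$-\log(1-m_n)\le\frac{m_n}{1-m_n}\le\frac1{(n-4)\kappa}.$$

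Equation (6), Theorem 9 and Proposition 10 give the following bounds.

| Teacher | Goal | Rounds |
|---|---|---|
| Greedy [4] | mean squared error $\varepsilon$ | at least $\frac12(n-4)\kappa\log(1/\varepsilon)$ |
| OLTS | mean squared error $\varepsilon$ | at most $\lceil(n+3)\log(\kappa/\varepsilon)\rceil$ |
| Scalable | mean squared error $\varepsilon$ | at most $\lceil4(n+3)\log(\kappa/\varepsilon)\rceil$ |
| $R$-bounded | squared error $2\varepsilon$ with probability $1/2$ | at most $\lceil(n+3)\log(\kappa/\varepsilon)+9\sqrt\kappa/R\rceil$ |

**Power-law features.** In Hilbert space, let $\lambda_i=i^{-\alpha}$ and $e_{0,i}^2=i^{-1-\beta}$, where $\alpha>1$ and $0<\beta<\alpha$. Splitting the sums at $i=u^{1/\alpha}$ gives $e_0^\top Q_ue_0=\Theta(u^{-\beta/\alpha})$ and $G(u)=\Theta(u^{1/\alpha})$. Hence

$$\mathrm{ITD}(\varepsilon)=\Theta(\varepsilon^{-1/\beta}).$$

In (6), every coordinate beyond a constant multiple of $T^{1/\alpha}$ keeps at least half of its squared error. Greedy teaching therefore needs $\Omega(\varepsilon^{-\alpha/\beta})$ rounds.

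## 6 Conclusion

We have solved the optimal teaching problem for linear learners with synthesized real-valued labels. Surjectivity turns it into a problem about random subspaces. Their linear dependencies determine the exact convergence rate, and for Gaussian inputs a log-determinant determines the number of rounds. Greedy teaching can be exponentially worse in its dependence on the condition number.

Three questions remain open. We do not treat one-hot labels, the log-determinant law is proved only for Gaussian inputs, and for neural learners we prove only an upper bound.
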